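# Spectral penalties and rank-one structure: a polynomial inverse theorem for tensors of any order

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral regularizers for tensors are computed from the singular values of unfoldings, whereas the tensor rank counts rank-one terms. The standard inequalities between the two lose a factor exponential in the order. We prove a comparison that depends on neither the order nor the dimensions. For a tensor of unit norm, let $p$ be the fourth power of the Schatten 4-norm, averaged over all unfoldings. Let $m$ be the largest mean squared norm left after a uniformly random set of modes is contracted with fixed complex unit vectors. Then $p^{69}\le m\le p^{1/2}$.

This describes the tensors favored by a convex spectral penalty whose fourth power bounds the tensor rank from below on the Frobenius unit ball. A tensor in that ball with penalty at most $K$ is within $\varepsilon$ of an average of $\mathrm{poly}(K/\varepsilon)$ terms of norm $\mathrm{poly}(K/\varepsilon)$. Each term lies in an osculating space of degree $O(\log(2K/\varepsilon))$ at a complex rank-one tensor, and a degree logarithmic in $K$ is necessary. We also show that a tensor of any order whose unfoldings all have rank at most $r$ has correlation $\exp(-O(\log^2 2r))$ with a complex rank-one tensor. Finally, we obtain polynomial correlation and logarithmic degree in the inverse theorem of Bhangale, Khot, Liu and Minzer for three-wise correlations of bounded functions under a fixed, finite, pairwise connected distribution.

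**Keywords** Spectral regularization · Tensor rank · Unfoldings · Best rank-one approximation · Product test · Inverse theorems

## 1 Introduction

Data indexed by many attributes are naturally stored as tensors of high order. The number of entries is exponential in the order, so learning requires structural assumptions. Low multilinear rank is convenient because it can be encouraged by penalizing singular values, but it leaves a core whose size is still exponential in the order. Low tensor rank avoids this growth, but it is not determined by the singular values of unfoldings.

Signoretto et al. (2014) develop a learning framework around composite spectral penalties. Their main example, taken from Liu et al. (2009), is

$$\frac1N\sum_{n=1}^N\|\mathcal A_{\langle n\rangle}\|_*. \tag{1}$$

In their Sect. 5.2 they note that the theorems linking the matrix nuclear norm to rank have no counterpart for (1), and they leave the convexification of the tensor rank open. We study the question underneath this problem: what do the spectra of unfoldings reveal about rank-one structure? For the Schatten 4-norm averaged over unfoldings, we answer it up to a fixed power, uniformly in the order.

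### 1.1 Related literature

Romera-Paredes and Pontil (2013) showed that (1) is not a tight relaxation of the average multilinear rank. Mu et al. (2014) showed that balanced unfoldings can need fewer measurements. Latent penalties, which split the unknown among unfoldings, were analyzed by Tomioka and Suzuki (2013). The tensor nuclear norm is built directly from rank-one terms, but it does not underestimate the rank on the spectral norm ball (Lim and Comon 2014; Derksen 2016).

Hu (2015) and Wang et al. (2017) compare norms of a tensor with those of its unfoldings, with constants that grow with the dimensions and the order. The elementary bound on the ratio of spectral to Frobenius norm at rank $r$ and order $N$ is $r^{-(N-1)/2}$. Eisenmann and Uschmajew (2023) found the sharp bound for real rank two, which stays away from zero as $N$ grows.

The average $p$ is known in quantum information as the acceptance probability of the product test (Mintert et al. 2005). Harrow and Montanaro (2013) proved that $p$ is near one exactly when the tensor is near rank one, and Soleimanifar and Wright (2022) sharpened this. These results give no structure when $p$ is small, and a tensor of rank $r$ can have $p$ close to $1/r$.

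Small values were studied, for bounded functions on product spaces, by Bhangale et al. (2024), who call $p^{1/4}$ the swap norm. They used it to show that a three-wise correlation of size $\varepsilon$ forces correlation with a product function times a function of low degree. Their bounds on the degree and on the reciprocal correlation are exponential in a power of $1/\varepsilon$.

### 1.2 Contributions

Our main result, Theorem 1, is the inequality $p^{69}\le m\le p^{1/2}$. It holds for every tensor of norm at most one, with no assumption on rank, coherence or the size of the entries. The contracting vectors must be allowed to be complex, even for a real tensor. We draw three consequences.

1. We define a convex spectral penalty $\Omega$ with $\Omega^4\le\operatorname{rank}$ on the Frobenius unit ball. We characterize its sublevel sets in that ball up to polynomial factors and a Frobenius error $\varepsilon$ (Theorem 2). At a fixed level and accuracy, their approximate tensor rank and metric entropy are polynomial in the sum of the dimensions (Corollary 1).
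2. We bound the complex rank-one approximation ratio from below using only the largest nuclear norm of an unfolding, at any order (Theorem 3).
3. For bounded functions on finite product spaces, we obtain polynomial correlation and logarithmic degree in the inverse theorems for the swap norm and for three-wise correlations (Theorems 4 and 5). The latter needs a connectivity assumption, and its constant depends on the distribution.

### 1.3 Outline

Section 2 fixes notation and Sect. 3 states the main inequality. Section 4 treats the tensor rank and Sect. 5 treats functions on product spaces. Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 Notation and preliminaries

We write $\mathbb N_N=\{1,\dots,N\}$. Inner products are linear in the second argument, and $\preceq$ is the semidefinite order. An operator on some of the modes is extended by the identity on the others. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

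### 2.1 Tensors and unfoldings

For $S\subseteq\mathbb N_N$ let $\mathscr H_S=\bigotimes_{n\in S}\mathbb C^{I_n}$, with $\mathscr H_\emptyset=\mathbb C$. Tensors are elements of $\mathscr H=\mathscr H_{\mathbb N_N}$, with Frobenius norm $\|\cdot\|$. We put $d=\sum_nI_n$.

The unfolding $\mathcal A_{\langle S\rangle}$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. Its rank is at most $\operatorname{rank}(\mathcal A)$, the least number of complex rank-one tensors that sum to $\mathcal A$. For matrices, $\|\cdot\|_q$ is the Schatten $q$-norm and $\|\cdot\|_*=\|\cdot\|_1$. The notation $S\sim\theta$ means that each mode belongs to $S$ independently with probability $\theta$.

### 2.2 Osculating spaces

A *center* is a tuple $x=(x_1,\dots,x_N)$ of unit vectors $x_n\in\mathbb C^{I_n}$. The spectral norm is $\|\mathcal A\|_\sigma=\max_x|\langle x_1\otimes\cdots\otimes x_N,\mathcal A\rangle|$. Define

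$$Q_n=\mathrm{Id}-x_nx_n^*,\qquad D_x=\sum_nQ_n,$$

where $Q_n$ acts on mode $n$. The $Q_n$ are commuting projections, and $D_x$ counts the modes that deviate from the center.

The *osculating space* $\mathscr O_t(x)$ of degree $t$ is the sum of the eigenspaces of $D_x$ with eigenvalue at most $t$. It is spanned by the tensors obtained from $x_1\otimes\cdots\otimes x_N$ by replacing at most $t$ factors. Thus $\mathscr O_0(x)$ is a line and $\mathscr O_1(x)$ is the tangent space to the rank-one tensors. Completing each $x_n$ to an orthonormal basis gives a basis of $\mathscr O_t(x)$ consisting of at most $d^t$ rank-one tensors.

Let $P_{t,x}$ be the orthogonal projection onto $\mathscr O_t(x)$. For $0<\rho<1$,

$$\rho^t\|P_{t,x}\mathcal A\|^2\le\langle\mathcal A,\rho^{D_x}\mathcal A\rangle\le\|P_{t,x}\mathcal A\|^2+\rho^{t+1}\|\mathcal A\|^2. \tag{2}$$

## 3 An inverse theorem for spectral averages

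### 3.1 Main inequality

For $0<\theta\le1/2$ define

$$p_\theta(\mathcal A)=\mathbb E_{S\sim\theta}\|\mathcal A_{\langle S\rangle}\|_4^4, \tag{3}$$

$$m_\theta(\mathcal A)=\max_x\mathbb E_{S\sim\theta}\|x_S^*\mathcal A_{\langle S\rangle}\|^2=\max_x\langle\mathcal A,(1-\theta)^{D_x}\mathcal A\rangle, \tag{4}$$

where $x_S=\bigotimes_{n\in S}x_n$. The two expressions in (4) agree because $(1-\theta)^{Q_n}=(1-\theta)\mathrm{Id}+\theta x_nx_n^*$.

The quantity (3) uses singular values only, and nothing in it ties the singular vectors of different unfoldings together. In (4), one rank-one tensor must serve all unfoldings.

**Theorem 1** *For every order and all dimensions, every $0<\theta\le1/2$ and every tensor with $\|\mathcal A\|\le1$,*

$$p_\theta(\mathcal A)^{69}\le m_\theta(\mathcal A)\le p_\theta(\mathcal A)^{1/2}. \tag{5}$$

*Proof* See Appendix B. □

The second inequality is elementary and homogeneous, so it holds for tensors of any norm. The content of the theorem is the first.

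*Remark 1* The proof compares two tensors on a random half of the modes and concludes that they differ in few of the remaining modes. This pattern comes from direct product testing (Dinur and Goldenberg 2008; Impagliazzo et al. 2012). Conditioning on some modes to make the others nearly a product is familiar from quantum de Finetti theorems (Renner 2007; Brandão and Harrow 2017). Here the losses stay polynomial because each step is an operator inequality. Two one-mode inequalities produce a center on each half, and an operator harmonic mean joins the halves.

### 3.2 Two illustrative examples

*Osculating spaces are needed.* For the matrix $\mathcal A=\mathrm{Id}_n/\sqrt n$ we have $p_{1/2}(\mathcal A)>1/2$ but $\|\mathcal A\|_\sigma=n^{-1/2}$. So $m_\theta$ cannot be replaced by $\|\mathcal A\|_\sigma^2$ in (5).

*Complex centers are needed.* The real unit tensor $\mathcal A=2^{-(N-1)/2}\operatorname{Re}(e_1+ie_2)^{\otimes N}$ has unfoldings of rank at most two, so $p_{1/2}(\mathcal A)\ge1/2$. Contracting the modes in $S$ with real unit vectors leaves squared norm at most $2^{1-|S|}$. The maximum in (4) over real centers is therefore at most $2(3/4)^N$ when $\theta=1/2$.

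## 4 Spectral regularization and the tensor rank

### 4.1 A convex lower bound on the rank

In this section $S$ is uniform among the $2^N$ subsets of $\mathbb N_N$. The function $\|\mathcal Z\|_\square=p_{1/2}(\mathcal Z)^{1/4}$ is a norm.

**Definition 1** The penalty $\Omega$ is the dual norm of $\|\cdot\|_\square$.

The dual of a restriction to a subspace is a quotient norm, so

$$\Omega(\mathcal A)=\min\Big\{\big(\mathbb E_S\|\mathcal A^S_{\langle S\rangle}\|_{4/3}^{4/3}\big)^{3/4}:\ \mathbb E_S\,\mathcal A^S=\mathcal A\Big\}, \tag{6}$$

where the minimum is over families of tensors $(\mathcal A^S)_S$.

*Remark 2* Formula (6) expresses $\Omega^{4/3}$ through a separable sum of spectral functions under one linear constraint. This is the structure used by the splitting method of Signoretto et al. (2014). There are $2^N$ terms, which is at most the number of entries of $\mathcal A$ when all $I_n\ge2$.

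**Proposition 1** *(a) If all unfoldings of $\mathcal A$ have rank at most $r$, then*

$$\Omega(\mathcal A)^2\le\|\mathcal A\|\;\mathbb E_S\|\mathcal A_{\langle S\rangle}\|_*\le\sqrt r\,\|\mathcal A\|^2.$$

*In particular, $\Omega^4$ is a convex lower bound on the tensor rank on the Frobenius unit ball.*

*(b) If $\mathcal A\in\mathscr O_t(x)$, then $\Omega(\mathcal A)\le2^{t/2}\|\mathcal A\|$.*

*Proof* For (a), take $\mathcal A^S=\mathcal A$ in (6). Apply $\sum\sigma_i^{4/3}\le(\sum\sigma_i)^{2/3}(\sum\sigma_i^2)^{1/3}$ and then Jensen's inequality. The last bound is Cauchy–Schwarz.

For (b), (2) and the second inequality in (5) give, for every $\mathcal Z$,

$$|\langle\mathcal Z,\mathcal A\rangle|\le\|P_{t,x}\mathcal Z\|\,\|\mathcal A\|\le2^{t/2}m_{1/2}(\mathcal Z)^{1/2}\|\mathcal A\|\le2^{t/2}\|\mathcal Z\|_\square\|\mathcal A\|.\qquad\square$$

### 4.2 Tensors with small penalty

Proposition 1(b) exhibits tensors with small penalty. Up to polynomial factors and a small error, their averages are the only ones.

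**Theorem 2** *Let $K\ge1$ and $0<\varepsilon\le1$, and put*

$$\eta=(\varepsilon/2K)^{276},\quad t=\lceil\log_2(1/\eta)\rceil,\quad R=(2/\eta)^{1/2},\quad M=\lceil4R^2/\varepsilon^2\rceil.$$

*If $\|\mathcal A\|\le1$ and $\Omega(\mathcal A)\le K$, there are centers $x^j$ and tensors $\mathcal Y_j\in\mathscr O_t(x^j)$ with $\|\mathcal Y_j\|\le R$ such that*

$$\Big\|\mathcal A-\frac1M\sum_{j=1}^M\mathcal Y_j\Big\|\le\varepsilon.$$

*Conversely, every average of this form has penalty at most $2/\eta$.*

*Proof* Call an element of some $\mathscr O_t(x)$ an *atom* if its norm is at most $R$. Let $\mathscr C$ be the convex hull of the atoms, which is compact.

Suppose that $\mathcal A$ is at distance more than $\varepsilon/2$ from $\mathscr C$. Separation gives a unit tensor $\mathcal Z$ with

$$\operatorname{Re}\langle\mathcal Z,\mathcal A\rangle>\varepsilon/2+R\max_x\|P_{t,x}\mathcal Z\|. \tag{7}$$

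Hence $\|\mathcal Z\|_\square\ge\varepsilon/2K$, and Theorem 1 gives $m_{1/2}(\mathcal Z)\ge\eta$. By (2), some center satisfies $\|P_{t,x}\mathcal Z\|^2\ge\eta/2$. The right side of (7) then exceeds one, while the left side is at most one.

So there is a random atom whose mean is within $\varepsilon/2$ of $\mathcal A$. We finish with Maurey's sampling argument (Pisier 1981). The average of $M$ independent copies has mean squared distance at most $R^2/M\le\varepsilon^2/4$ from that mean, so some realization has the required accuracy.

The converse follows from Proposition 1(b), since $2^{t/2}R\le2/\eta$. □

*Remark 3* By Proposition 1(a), the theorem applies with $K=r^{1/4}$ to unit tensors of rank $r$ and to their limits. The terms of a rank-$r$ decomposition can diverge while their sum stays bounded (de Silva and Lim 2008). In Theorem 2, both the number of terms and their norms are polynomial in $r/\varepsilon$, at every order.

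**Corollary 1** *Let $K\ge1$, $0<\varepsilon\le1$ and $\mathscr B_K=\{\mathcal A:\|\mathcal A\|\le1,\ \Omega(\mathcal A)\le K\}$.*

*(a) Every element of $\mathscr B_K$ is within $\varepsilon$ of a tensor of rank at most $(2d)^{C\log(2K/\varepsilon)}$.*

*(b) The logarithm of the $\varepsilon$-covering number of $\mathscr B_K$ in Frobenius norm is at most $(2d)^{C\log(2K/\varepsilon)}$.*

*(c) If all $I_n\ge2$ and $\varepsilon\le1/2$, this logarithm is at least $\binom N{\lfloor2\log_2K\rfloor}$.*

*Proof* The average in Theorem 2 has rank at most $Md^t$, which gives (a).

For (b), apply the theorem with $\varepsilon/2$. Every atom has the form $(U_1\otimes\cdots\otimes U_N)\mathcal Y$, with $U_n$ unitary and $\mathcal Y$ in the ball of radius $R$ of one fixed osculating space. Discretize $\mathcal Y$ to accuracy $\varepsilon/4$, and each $U_n$ to accuracy $\varepsilon/(4NR)$ in operator norm. The averages of $M$ discretized atoms form an $\varepsilon$-cover. By the volume bound, its cardinality has logarithm at most $2M(d^t+d^2)\log(1+8NR/\varepsilon)$.

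For (c), put $s=\lfloor2\log_2K\rfloor$. By Proposition 1(b), $\mathscr B_K$ contains the unit ball of $\mathscr O_s(x)$, whose complex dimension is at least $\binom Ns$. Comparing volumes gives the claim. □

Thus, for bounded mode dimensions and fixed accuracy, the entropy of $\mathscr B_K$ is polynomial in $N$, with exponent of order $\log K$. In contrast, (1) is at most $\sqrt2$ on the entire unit ball of $(\mathbb C^2)^{\otimes N}$, whose entropy is of order $2^N$.

### 4.3 Best rank-one approximation

If every unfolding has small nuclear norm, we can pass from osculating spaces to rank-one tensors.

**Theorem 3** *Let $\|\mathcal A\|=1$ and $K=\max_S\|\mathcal A_{\langle S\rangle}\|_*$. Then the complex spectral norm satisfies*

$$\|\mathcal A\|_\sigma\ge\exp\big(-C\log^2(2K)\big).$$

*In particular, the bound holds with $\sqrt r$ in place of $K$ if all unfoldings have rank at most $r$.*

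*Proof* See Appendix C. □

### 4.4 Limits of the results

**Proposition 2** *Let $\mathcal D\in(\mathbb C^N)^{\otimes N}$ be the determinant tensor divided by $\sqrt{N!}$. Then $\|\mathcal D\|=1$, all unfoldings have rank at most $2^N$, and for every center $x$ and $0\le t\le N$,*

$$\|P_{t,x}\mathcal D\|^2\le e/(N-t)!,\qquad\|\mathcal D\|_\sigma^2\le1/N!.$$

*Proof* The columns of $\mathcal D_{\langle S\rangle}$ are antisymmetric tensors, so its rank is at most $\binom N{|S|}$. Contracting the determinant with $N-j$ unit vectors gives a determinant on a $j$-dimensional space, multiplied by a scalar of modulus at most one. So the component of $\mathcal D$ that deviates from $x$ in a prescribed set of $j$ modes has squared norm at most $j!/N!$. Take $j=0$ for the second bound, and sum $\binom Nj j!/N!$ over $j\le t$ for the first. □

*Remark 4* Take $K=2^{N/4}$, so that $\Omega(\mathcal D)\le K$. An average of atoms of degree at most $2\log_2K$ that is within $1/2$ of $\mathcal D$ has inner product at least $1/2$ with $\mathcal D$ in modulus. For large $N$, it must therefore use an atom of norm at least $K^{c\log\log K}$. The logarithmic dependence of the degree on $K$ in Theorem 2 is thus optimal. The same example shows that the bound in Theorem 3 cannot be made polynomial.

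## 5 Functions on product spaces

Let $(\Gamma,\pi)$ be a finite probability space with full support. A function $f:\Gamma^N\to\mathbb C$ is a tensor in $L^2(\pi)^{\otimes N}$, and $p_{1/2}(f)^{1/4}$ is its swap norm.

A *product phase* is a function $\chi(u)=\prod_n\chi_n(u_n)$ with $|\chi_n|\equiv1$. A function has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ coordinates. A product phase defines a center, and $\mathscr O_t(\chi)$ consists of the products $\chi\ell$ with $\ell$ of degree at most $t$.

**Theorem 4** *Let $|f|\le1$, $0<\theta\le1/2$ and $p_\theta(f)\ge\delta>0$. There are a product phase $\chi$ and a function $\ell$ with $\mathbb E|\ell|^2=1$ and degree at most $(2/\theta)\ln(2\delta^{-161})$ such that*

$$|\mathbb E\,f\,\overline{\chi\ell}|\ge\delta^{81}/2.$$

*Proof* Theorem 1 gives a center $x$ with $\langle f,(1-\theta)^{D_x}f\rangle\ge\delta^{69}$. Put $s_n=1-(\mathbb E|x_n|)^2$. Since $|f|\le1$, the squared contraction in (4) is at most $\prod_{n\in S}(1-s_n)$. Hence $\delta^{69}\le\prod_n(1-\theta s_n)$, and so $\theta\sum_ns_n\le69\ln(1/\delta)$.

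Let $\chi_n=x_n/|x_n|$, with value $1$ where $x_n$ vanishes, and let $Q_n'=\mathrm{Id}-\chi_n\chi_n^*$. Since $|\langle\chi_n,x_n\rangle|^2=1-s_n$, the operator norm of $Q_n-Q_n'$ is $\sqrt{s_n}$. Therefore $Q_n'\preceq2Q_n+2s_n\mathrm{Id}$, and

$$\mathrm{Id}-\theta Q_n\preceq\mathrm{Id}-\tfrac\theta2Q_n'+\theta s_n\mathrm{Id}\preceq\big(1+\tfrac43\theta s_n\big)\big(\mathrm{Id}-\tfrac\theta2Q_n'\big).$$

Taking tensor products gives $\langle f,(1-\theta/2)^{D_\chi}f\rangle\ge\delta^{69+92}$. For $t=\lfloor(2/\theta)\ln(2\delta^{-161})\rfloor$, (2) yields $\|P_{t,\chi}f\|^2\ge\delta^{161}/2$. Take $\chi\ell$ to be this projection, normalized. □

**Theorem 5** *Let $\mu$ be the law of a triple $(u,v,w)$ of random variables with finite ranges. Assume that the supports of $(u,v)$ and of $(u,w)$ are connected bipartite graphs on the values of positive probability. There is a constant $C_\mu$ with the following property. Let $N\ge1$ and $0<\varepsilon\le1/2$, and let $f,g,h$ be functions of $N$ coordinates, bounded by one in modulus, with*

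$$\big|\mathbb E_{\mu^{\otimes N}}f(u)g(v)h(w)\big|\ge\varepsilon.$$

*Then there are a product phase $\chi$ and a function $\ell$ with $\mathbb E|\ell|^2=1$ and degree at most $C_\mu\log(1/\varepsilon)$ such that $|\mathbb E\,f\,\overline{\chi\ell}|\ge\varepsilon^{C_\mu}$.*

*Proof* See Appendix D. □

This is the conclusion of the global inverse theorem of Bhangale et al. (2024), now with polynomial correlation and logarithmic degree.

## 6 Concluding remarks

We have shown that an average of Schatten 4-norms of unfoldings measures, up to a fixed power, how much of a tensor is concentrated around one complex rank-one tensor. This identifies the structure imposed by a convex spectral lower bound on the tensor rank, at every order.

We do not compute the convex envelope of the rank, and Theorem 2 is an approximation result, not a guarantee of exact recovery from samples. The exponent $69$ has not been optimized. In Theorem 3, the best exponent lies between $\log K\log\log K$ and $\log^2K$ in order of magnitude, and we have not closed this gap.

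## Appendix A: Operators on two copies

Let $F_n$ exchange the two copies of mode $n$ in $\mathscr H\otimes\mathscr H$, and put $F_S=\prod_{n\in S}F_n$. For an operator $X$, write $X_S$ for its partial trace onto the modes in $S$. Then

$$\operatorname{tr}\big(F_S(X\otimes Y)\big)=\operatorname{tr}(X_SY_S). \tag{8}$$

Fix $0<\theta\le1/2$ and define

$$W_n=(1-\theta)\mathrm{Id}+\theta F_n,\qquad V_n=(1+\theta)\mathrm{Id}-\theta F_n.$$

These satisfy $0\preceq W_n\preceq\mathrm{Id}\preceq V_n$ and $W_n+V_n=2\,\mathrm{Id}$. Write $W_S$ and $V_S$ for the products over $n\in S$, and put $W=W_{\mathbb N_N}$. By (8),

$$p_\theta(\mathcal A)=\langle\mathcal A\otimes\mathcal A,W(\mathcal A\otimes\mathcal A)\rangle. \tag{9}$$

Define a linear map $\Lambda_S$ on operators on $\mathscr H_S$ by

$$\operatorname{tr}\big(X\Lambda_S(Y)\big)=\operatorname{tr}\big(W_S(X\otimes Y)\big),$$

and put $\Lambda=\Lambda_{\mathbb N_N}$. The right side is symmetric in $X$ and $Y$. For $Y\succeq0$,

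$$(1-\theta)^{|S|}\operatorname{tr}(Y)\,\mathrm{Id}\preceq\Lambda_S(Y)\preceq\operatorname{tr}(Y)\,\mathrm{Id}. \tag{10}$$

The lower bound holds because (8) is nonnegative for $X,Y\succeq0$, and the upper bound because $W_S\preceq\mathrm{Id}$. Since $W\preceq W_S$, every $Y\succeq0$ on $\mathscr H$ also satisfies

$$\Lambda(Y)\preceq\Lambda_S(Y_S). \tag{11}$$

**Lemma 1** *For every $S$ there are finitely many $Z_i\succeq0$ on $\mathscr H_S$ with $W_S=\sum_iZ_i\otimes Z_i$.*

*Proof* We have $W_n=(1-2\theta)\mathrm{Id}+\theta(\mathrm{Id}+F_n)$. The operator $\mathrm{Id}+F_n$ is a positive multiple of the average of $zz^*\otimes zz^*$ over the complex unit sphere. By Carathéodory's theorem, a finite average suffices. Take tensor products over $n\in S$. □

Put

$$\alpha=\frac1{1+2\theta},\qquad\beta=\frac{3+4\theta}{3+2\theta},\qquad\gamma=\frac5{5+2\theta}.$$

**Lemma 2** *For a unit vector $x\in\mathbb C^{I_n}$ and $Q=\mathrm{Id}-xx^*$,*

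$$\alpha^Q\otimes\beta^Q\preceq V_n,\qquad W_n\preceq\gamma^Q\otimes\beta^Q.$$

*Proof* All four operators fix $x\otimes x$. They preserve $x^\perp\otimes x^\perp$, where the claims follow from $\alpha\beta\le1\le\beta\gamma$.

The remaining space is an orthogonal sum of invariant planes spanned by $y\otimes x$ and $x\otimes y$, with $y$ running through an orthonormal basis of $x^\perp$. On each plane, the two differences are

$$\begin{pmatrix}1+\theta-\alpha&-\theta\\-\theta&1+\theta-\beta\end{pmatrix},\qquad\begin{pmatrix}\gamma-1+\theta&-\theta\\-\theta&\beta-1+\theta\end{pmatrix}.$$

Both have the form $\theta\begin{pmatrix}a&-1\\-1&1/a\end{pmatrix}\succeq0$. In the first, $a=(3+2\theta)/(1+2\theta)$. In the second, $a=(3+2\theta)/(5+2\theta)$. □

**Lemma 3** *For any $X,Y\succeq0$ on $\mathscr H_S$ there is a center $x$ on the modes in $S$ such that*

$$\operatorname{tr}(X)\,\Lambda_S(Y)\preceq\operatorname{tr}\big(V_S(X\otimes Y)\big)\,\gamma^{D_x/3}.$$

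*Proof* By homogeneity, assume $\operatorname{tr}X=\operatorname{tr}Y=1$. Put $E=\operatorname{tr}(V_S(X\otimes Y))$, and let $x_n$ be a leading unit eigenvector of $X_{\{n\}}$.

We have $V_S=\alpha^{-\Delta}$ with $\Delta=\frac12\sum_{n\in S}(\mathrm{Id}-F_n)$. Jensen's inequality gives $E\ge\alpha^{-b}$, where

$$b=\operatorname{tr}\big(\Delta(X\otimes Y)\big)=\tfrac12\sum_{n\in S}\big(1-\operatorname{tr}(X_{\{n\}}Y_{\{n\}})\big)\ge\tfrac12\sum_{n\in S}\big(1-\lambda_{\max}(X_{\{n\}})\big)=\tfrac12\operatorname{tr}(XD_x).$$

A second use of Jensen's inequality gives $\operatorname{tr}(X\alpha^{D_x})\ge\alpha^{2b}\ge E^{-2}$.

Inequalities between positive semidefinite operators are preserved by tensor products. The first inequality of Lemma 2 therefore gives

$$\operatorname{tr}(X\alpha^{D_x})\operatorname{tr}(Y\beta^{D_x})\le E,$$

so $\operatorname{tr}(Y\beta^{D_x})\le E^3$. The second inequality of Lemma 2 then gives $\Lambda_S(Y)\preceq E^3\gamma^{D_x}$.

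Finally, $\Lambda_S(Y)\preceq\mathrm{Id}$ and the cube root is operator monotone. Hence $\Lambda_S(Y)\preceq\Lambda_S(Y)^{1/3}\preceq E\gamma^{D_x/3}$. □

## Appendix B: Proof of Theorem 1

The second inequality follows from $\|x_S^*\mathcal A_{\langle S\rangle}\|^2\le\|\mathcal A_{\langle S\rangle}\|_4^2$ and Jensen's inequality.

For the first, we may assume $\|\mathcal A\|=1$, since shrinking $\mathcal A$ reduces $p_\theta^{69}$ faster than $m_\theta$. Let $\delta$ be the largest eigenvalue of $\Lambda(\mathcal A\mathcal A^*)$, with unit eigenvector $\mathcal B$. By (9), $\delta\ge p_\theta(\mathcal A)$. The operator $B=\Lambda(\mathcal B\mathcal B^*)$ is positive definite by (10), and by symmetry

$$\langle\mathcal A,B\mathcal A\rangle=\delta. \tag{12}$$

*Step 1: splitting the modes.* For $J\subseteq\mathbb N_N$ put

$$c(J)=\langle\mathcal A\otimes\mathcal B,W_JV_{J^c}(\mathcal A\otimes\mathcal B)\rangle\ge0.$$

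The average of $W_JV_{J^c}$ over all $J$ is $\prod_n(W_n+V_n)/2=\mathrm{Id}$. We can thus fix $J$ with $c(J)+c(J^c)\le2$. Then $c(J)c(J^c)\le1$.

*Step 2: bounding $B$ on one half.* Let $H=\Lambda_J((\mathcal A\mathcal A^*)_J)$, a positive definite operator on $\mathscr H_J$. By (11), $\delta\mathcal B\mathcal B^*\preceq\Lambda(\mathcal A\mathcal A^*)\preceq H$. Conjugating by $H^{-1/2}$ gives

$$\langle\mathcal B,H^{-1}\mathcal B\rangle\le1/\delta. \tag{13}$$

For $Z\succeq0$ on $\mathscr H_J$, let $\mathcal B[Z]$ be the partial trace of $Z^{1/2}\mathcal B\mathcal B^*Z^{1/2}$ onto $J^c$. It is positive semidefinite and linear in $Z$, and its trace is $\langle\mathcal B,Z\mathcal B\rangle$. Define $\mathcal A[Z]$ in the same way.

Write $W_J=\sum_iZ_i\otimes Z_i$ by Lemma 1. Then $H=\sum_i\operatorname{tr}(\mathcal A[Z_i])Z_i$. Lemma 3, applied to each pair $\mathcal A[Z_i],\mathcal B[Z_i]$, gives centers $x^i$ on $J^c$ such that

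$$\Lambda_{J^c}(\mathcal B[H])=\sum_i\operatorname{tr}(\mathcal A[Z_i])\,\Lambda_{J^c}(\mathcal B[Z_i])\preceq G:=\sum_ic_i\gamma^{D_{x^i}/3}.$$

Here $c_i=\operatorname{tr}\big(V_{J^c}(\mathcal A[Z_i]\otimes\mathcal B[Z_i])\big)\ge0$, so $\sum_ic_i=c(J)$.

For every $s>0$ we have $2\,\mathrm{Id}\preceq sH+s^{-1}H^{-1}$. Using (11), then (10) and (13), we obtain

$$2B\preceq2\Lambda_{J^c}(\mathcal B[\mathrm{Id}])\preceq U:=sG+\frac1{s\delta}\mathrm{Id}. \tag{14}$$

*Step 3: joining the halves.* Exchanging $J$ and $J^c$ gives $2B\preceq U':=sG'+(s\delta)^{-1}\mathrm{Id}$. Here $G'$ is a nonnegative combination of operators $\gamma^{D_y/3}$, with centers $y$ on $J$ and total weight $c(J^c)$.

The operators $G$ and $G'$ act on disjoint modes, so they commute. Inversion reverses the semidefinite order, so $B^{-1}\succeq U^{-1}+U'^{-1}$. Therefore

$$B\preceq(U^{-1}+U'^{-1})^{-1}\preceq\min(U,U')\preceq s(GG')^{1/2}+\frac1{s\delta}\mathrm{Id},$$

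where the minimum is taken in a common eigenbasis. With (12) and Jensen's inequality,

$$\delta\le s\langle\mathcal A,GG'\mathcal A\rangle^{1/2}+\frac1{s\delta}.$$

The choice $s=2/\delta^2$ gives $\langle\mathcal A,GG'\mathcal A\rangle\ge\delta^6/16$.

Now $GG'$ is a nonnegative combination of operators $\gamma^{D_x/3}$ with centers on all modes, and its total weight is $c(J)c(J^c)\le1$. Hence

$$q(\mathcal A):=\max_x\langle\mathcal A,\gamma^{D_x/3}\mathcal A\rangle\ge p_\theta(\mathcal A)^6/16. \tag{15}$$

*Step 4: constants.* The $k$-fold outer power of $\mathcal A$ is a unit tensor of order $kN$, and both $q$ and $p_\theta$ are multiplicative under outer products. Apply (15) to this power, take $k$-th roots and let $k\to\infty$. This gives $q(\mathcal A)\ge p_\theta(\mathcal A)^6$.

The function $\gamma^{23/6}=(1+2\theta/5)^{-23/6}$ is convex in $\theta$. It equals $1$ at $\theta=0$ and is below $0.498$ at $\theta=1/2$. Hence $1-\theta\ge\gamma^{23/6}$ on this interval. By Jensen's inequality,

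$$m_\theta(\mathcal A)\ge q(\mathcal A)^{23/2}\ge p_\theta(\mathcal A)^{69}.\qquad\square$$

## Appendix C: Proof of Theorem 3

Hölder's inequality gives $1\le\|\mathcal A_{\langle S\rangle}\|_*^2\|\mathcal A_{\langle S\rangle}\|_4^4$. Thus $p_{1/2}(\mathcal A)\ge K^{-2}$, and Theorem 1 gives a center $x$ with

$$\sum_t2^{-t}\|\mathcal A_t\|^2\ge K^{-138}.$$

Here $\mathcal A_t$ is the component of $\mathcal A$ in the eigenspace $D_x=t$. Since $\sum_{t\ge0}2^{-t/2}<4$, some $t$ satisfies $\|\mathcal A_t\|^2\ge2^{t/2}K^{-138}/4$. In particular, $t\le4+276\log_2K$. If $t=0$ we are done, so assume $t\ge1$.

*Reduction to order $t$.* As in color coding (Alon et al. 1995), give each mode $n$ an independent uniform color $a(n)\in\mathbb N_t$. Let $\mathcal U$ be the component of $\mathcal A$ that deviates from $x$ in exactly one mode of each color. Then $\mathbb E\|\mathcal U\|^2=(t!/t^t)\|\mathcal A_t\|^2$. Fix a coloring with

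$$\omega:=\|\mathcal U\|^2\ge e^{-t}K^{-138}/4\ge(2K)^{-C}.$$

For independent uniform phases $\varphi_1,\dots,\varphi_t$,

$$\mathcal U=\mathbb E\Big[e^{-i\sum_a\varphi_a}\Big(\bigotimes_ne^{i\varphi_{a(n)}Q_n}\Big)\mathcal A\Big].$$

So $\mathcal U$ is an average of images of $\mathcal A$ under modewise unitary maps. It follows that $\|\mathcal U\|_\sigma\le\|\mathcal A\|_\sigma$ and that every unfolding of $\mathcal U$ has nuclear norm at most $K$.

Let $\mathscr E_a$ be the space of tensors on the modes of color $a$ that deviate from $x$ in exactly one mode. We regard $\mathcal U$ as a tensor of order $t$ in $\bigotimes_a\mathscr E_a$.

*Truncation.* In each of these $t$ modes, keep the singular vectors with singular value at least $\omega/(2tK)$. There are at most $L=2tK^2/\omega$ of them, and the discarded squared singular values sum to at most $\omega/(2t)$. After all $t$ projections, the tensor has squared norm at least $\omega/2$ and at most $L^t$ coefficients in an orthonormal product basis. Hence there are unit vectors $w_a\in\mathscr E_a$ with

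$$|\langle w_1\otimes\cdots\otimes w_t,\mathcal U\rangle|^2\ge\omega/(2L^t).$$

*Return to order $N$.* Each $w_a$ is a sum over the modes $n$ of color $a$. The term for $n$ has a factor $y_n\perp x_n$ in mode $n$ and factors $x_{n'}$ in the other modes of that color. Moreover $\sum_{a(n)=a}\|y_n\|^2=1$.

The rank-one tensor $\bigotimes_n(x_n+y_n)$ has squared norm at most $e^t$. Its component with one deviation of each color is $w_1\otimes\cdots\otimes w_t$. Consequently

$$\|\mathcal A\|_\sigma^2\ge\|\mathcal U\|_\sigma^2\ge\frac{\omega}{2(eL)^t}\ge\exp\big(-C\log^2(2K)\big).\qquad\square$$

## Appendix D: Proof of Theorem 5

Let $(\Gamma,\pi)$ be the range and law of $u$. By Theorem 4, it suffices to show that $p_\theta(f)\ge\varepsilon^{C}$, with $\theta$ and $C$ depending only on $\mu$. The first two steps adapt the path argument and the reduction to box norms in Bhangale et al. (2024).

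*Step 1: making the support of $(u,w)$ full.* Given $w$, draw two independent copies $(u,v)$ and $(u',v')$. Cauchy–Schwarz gives

$$\mathbb E\,f(u)\,\big[g(v)\overline{g(v')}\big]\,\overline{f(u')}\ge\varepsilon^2.$$

This is a correlation of bounded functions for the new triple $(u,(v,v'),u')$. After $j$ such operations, the correlation is at least $\varepsilon_1=\varepsilon^{2^j}$. The first and third variables are then joined by $2^{j-1}$ steps of the original reversible chain $u\to w\to u'$. This chain is irreducible and has a positive diagonal, so their joint support is full for some $j=j(\mu)$.

If two values of $u$ are compatible with a common value $v$, they are also compatible with $(v,v)$. So the chain $u\to v\to u'$ stays irreducible under each operation. After renaming, we may assume that $(u,w)$ has full support, that this chain, denoted $L$, is irreducible, and that the correlation is at least $\varepsilon_1$.

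*Step 2: removing $g$ and $h$.* Cauchy–Schwarz over $v$ gives

$$\mathbb E_{\nu^{\otimes N}}f(u)\overline{f(u')}h(w)\overline{h(w')}\ge\varepsilon_1^2,$$

where under $\nu$ the pairs $(u,w)$ and $(u',w')$ are independent copies given $v$.

Fix a value $w_0$, and let $\nu_0$ be the law with $u=u'\sim\pi$ and $w=w'=w_0$. By full support, $\nu=\kappa\nu_0+(1-\kappa)\nu_1$ for a probability law $\nu_1$, whenever $\kappa>0$ is small. Under $\nu_1$, the variables $u$ and $u'$ are related by the self-adjoint Markov operator $L_1=(L-\kappa\,\mathrm{Id})/(1-\kappa)$.

Put $\zeta=\kappa/(1-\kappa)$. The operator $L$ is positive semidefinite and has a spectral gap. We can thus choose $\kappa<1/2$ so small that $L_1$ has norm at most $1-\zeta$ on functions of mean zero.

Let $J\sim\kappa$ be the set of coordinates drawn from $\nu_0$. For $y\in\Gamma^{J^c}$ put $f_y=f(\cdot,y)\in L^2(\pi^J)$. Given $J$ and the coordinates outside $J$, the factor involving $h$ is constant. Hence, by another use of Cauchy–Schwarz,

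$$\varepsilon_1^4\le\mathbb E_J\,\mathbb E_{y,y'}|\langle f_y,f_{y'}\rangle|^2, \tag{16}$$

where $y$ and $y'$ are related by $L_1$ in each coordinate.

The inner expectation is the quadratic form of $L_1^{\otimes J^c}$ at the Hilbert-space-valued function $y\mapsto f_yf_y^*$. Let $T$ be the operator that resamples a coordinate from $\pi$ with probability $\zeta$. Comparing eigenvalues in a common eigenbasis gives $L_1^{\otimes J^c}\preceq T^{\otimes J^c}$. So (16) remains true when $y'$ is obtained from $y$ by resampling a random set $J'\subseteq J^c$ of rate $\zeta$. We use this coupling from now on.

*Step 3: passing to a sum of nonnegative products.* Put $\Pi_S=\prod_{n\in S}(\mathrm{Id}+F_n)/2$ and

$$k_J(y,y')=\|\Pi_J(f_y\otimes f_{y'})\|^2.$$

Each coordinate belongs to $J$ with probability $\kappa$ and to $J'$ with probability $\kappa$. Given $S=J\cup J'$, the set $J$ is thus a uniform subset of $S$.

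Fix $S$ and the coordinates outside $S$, and let $\phi$ be the resulting restriction of $f$. The conditional mean of the right side of (16) is $p_{1/2}(\phi)$. By (9),

$$p_{1/2}(\phi)=\|\Pi_S(\phi\otimes\phi)\|^2\le\mathbb E_{J\subseteq S}\|\Pi_J(\phi\otimes\phi)\|^2.$$

The last expression is the conditional mean of $k_J(y,y')$. Therefore

$$\varepsilon_1^4\le\mathbb E_J\,\mathbb E_{y,y'}k_J(y,y'). \tag{17}$$

By Lemma 1 with $\theta=1/2$, we have $k_J(y,y')=\sum_i\psi_i(y)\psi_i(y')$, where $\psi_i(y)=\langle f_y,Z_if_y\rangle\ge0$. Also $k_J(y,y)\le1$.

*Step 4: making $y$ and $y'$ independent.* We use hypercontractivity on finite product spaces (O'Donnell 2014, Chap. 10). It gives an exponent $s\in(1,2)$, depending only on $\pi$ and $\zeta$, such that $\langle\psi,T^{\otimes J^c}\psi\rangle\le\|\psi\|_{L^s}^2$ for every $J$ and every real $\psi$.

Put $\tau=2/s-1$. Then $\|\psi\|_{L^s}\le\|\psi\|_{L^1}^\tau\|\psi\|_{L^2}^{1-\tau}$, and Hölder's inequality for the sum over $i$ gives

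$$\mathbb E_{y,y'}k_J(y,y')\le\Big(\sum_i(\mathbb E\psi_i)^2\Big)^\tau\Big(\sum_i\mathbb E\psi_i^2\Big)^{1-\tau}\le\|\Pi_J(f\otimes f)\|^{2\tau}.$$

In the last step, the first sum is the mean of $k_J$ at independent arguments, and the second sum is at most one.

Finally, $\mathbb E_J\Pi_J$ is the operator $W$ with $\theta=\kappa/2$. By (17), Jensen's inequality and (9), we get $p_{\kappa/2}(f)\ge\varepsilon_1^{4/\tau}$, as required. □
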